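\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ctab}{C_{\rm tab}}

\begin{document}

\title{A Sharp Decay Threshold and Optimal Sample Complexity for Networked Multi-Agent Reinforcement Learning with Continuous State-Action Spaces}
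\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-sample guarantees for local policies in continuous networked systems stop at a residual left by the critic. Wang, Dai, Yu, and Ren reach per-agent squared stationarity $\epsilon$ plus such a residual with $\widetilde O(\epsilon^{-2})$ samples. They assume known dynamics, feature excitation, and $(\Delta-1)\rho<1$, where $\Delta$ is the maximum degree and $\rho$ is the spatial decay rate of the action values. We remove the residual and the excitation assumption, replace knowledge of the dynamics by noisy local queries, and identify the sharp decay condition. If $(\Delta-1)\rho^2<1$, stationarity $\epsilon$ is reached with polynomially many samples per agent, independently of the network size. If $(\Delta-1)\rho^2>1$, no size-independent bound exists, even when the dynamics are known. On lattices and all other families of subexponential growth, the sample complexity is $\Theta(1/\epsilon)$ at every discount factor, with no decay assumption and no logarithmic factor. The method rests on an exact finite representation. A bounded expected number of queries per agent and time step produces a random finite network whose trajectories have the law of the continuous network under every policy. The drift may be any bounded measurable function and is never estimated.
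\end{abstract}

\section{Introduction}\label{sec:intro}

In networked multi-agent reinforcement learning (MARL), each agent acts on nearby states, and the team maximizes a sum of discounted local rewards. A learning method is scalable if the data needed by one agent do not grow with the number $n$ of agents. There are two obstacles. An action influences distant rewards, and the number of such rewards may grow exponentially with distance. Moreover, when states and actions are continuous, even a small neighborhood has no finite table of values.

We study both obstacles in the model of Wang, Dai, Yu, and Ren~\cite{wang2026}, which has bounded local drifts, additive Gaussian noise, and bounded-score local policies. We ask how fast influence must decay for scalable learning to be possible, and how many samples are then needed to reach stationarity without a residual.

\subsection{Related Work}

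\emph{Locality in networked MARL.} Qu et al.~\cite{qu2022} introduced exponential decay of local action values and used it to truncate tabular critics. The framework has been extended to stochastic networks~\cite{lin2021}, to dimension-free natural policy gradient~\cite{alfano2021}, and to average rewards~\cite{zhang2026}. A recent analysis of localized deep critics on finite spaces~\cite{wang2026deep} retains an explicit error floor. We use the same decay property, but sum distant influences in $\ell^2$, one distance shell at a time.

\emph{Continuous spaces and spectral critics.} Ren et al.~\cite{ren2025} built local critics from random Fourier features of a known Gaussian transition. The closest work, and the strongest guarantee we know for this model, is~\cite[Thm.~6]{wang2026}. At a fixed radius and feature dimension, it bounds the per-agent squared projected-gradient mapping by $\epsilon+\epsilon_{\rm floor}$ using $\widetilde O(\epsilon^{-2})$ occupancy samples. It assumes known local drifts and rewards, a lower bound on the singular values of the temporal-difference (TD) matrices, and $(\Delta-1)\rho<1$. For constants independent of $n$, it also assumes spatial decay of the Hessian of the objective.

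\emph{Sample reuse in policy optimization.} For a single agent, variance reduction gives $O(\epsilon^{-3/2})$ trajectories in the squared convention~\cite{xu2020,paczolay2026}. Montenegro et al.~\cite{montenegro2026} obtain $\widetilde O(\epsilon^{-1})$ by reusing trajectories. Their bound is proportional to the parameter dimension and to a uniform $\chi^2$ bound between trajectory laws, which for a product policy is in general exponential in $n$. Like them, we control a reused data set by uniform convergence of gradients; see also~\cite{foster2018}. We use no trajectory importance weights.

\emph{Reusable simulations and finite models.} Trajectory trees~\cite{kearns1999} evaluate all policies on one data set, at a cost exponential in the horizon. PEGASUS~\cite{ng2000} fixes the random seeds, but calls the simulator again for each policy. Quantized models~\cite{saldi2017}, random grids~\cite{rust1997}, and smooth approximations~\cite{maran2024} have errors that are controlled through regularity of the model. Our representation keeps the reuse idea of~\cite{kearns1999,ng2000} at a cost linear in the horizon, and it has no bias. Its two sampling ingredients are known: Wilson's layered multishift coupler~\cite{wilson2000}, and rejection sampling from a shared candidate list, as in correlated sampling~\cite{holenstein2009}. Simulating a region in place of the whole network appears in~\cite{suau2022}.

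\emph{Optimization and lower-bound tools.} The ascent argument combines the projected analysis of~\cite{ghadimi2016} with the inexact-oracle viewpoint of~\cite{devolder2014}. Using fewer samples at later time steps is a multilevel allocation~\cite{giles2008}. The condition $(\Delta-1)\rho^2<1$ has the form of the Kesten--Stigum bound~\cite{kesten1966,evans2000}, and our supercritical example borrows the idea of linear aggregation on a tree from that literature. The $\Omega(1/\epsilon)$ bound is an application of Assouad's method~\cite{tsybakov2009}.

\subsection{Contributions}

The argument has three parts.
\begin{enumerate}
\item \emph{From continuous dynamics to an exact finite model.} We construct a random finite network that reproduces the trajectory law of every policy. Its expected size per agent and time step is bounded (Theorem~\ref{thm:rep}). We also show that the TD conditioning of the spectral features in~\cite{wang2026} deteriorates faster than any polynomial (Proposition~\ref{prop:rff}). Hence that guarantee is not polynomial in the total accuracy on any fixed network.

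\item \emph{From value decay to stationarity without a residual.} Under $(\Delta-1)\rho^2<1$, one batch of data gives stationarity $\epsilon$ with a polynomial sample count that is independent of $n$. The count is $O(1/\epsilon)$ whenever discounting dominates graph growth, and in particular on every family of subexponential growth (Theorems~\ref{thm:conv} and~\ref{thm:main}). Neither excitation nor curvature decay is assumed.

\item \emph{From upper bounds to sharpness.} Order $1/\epsilon$ samples are necessary on every graph. When $(\Delta-1)\rho^2>1$, no bound independent of $n$ is possible (Theorems~\ref{thm:rate} and~\ref{thm:threshold}).
\end{enumerate}

\emph{Scope.} Agents must be able to query their own dynamics at chosen inputs. This is weaker than the model knowledge used in~\cite{wang2026}, but stronger than observing trajectories. The sample count is linear in the local parameter dimension. Its constant is exponential in the dimension of one policy-and-transition window, and in the product of the score bound and the parameter radius. We do not determine the optimal exponent when graph growth dominates discounting, nor the critical case $(\Delta-1)\rho^2=1$. The paper contains no experiments. Table~\ref{tab:comparison} summarizes the comparison.

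\begin{table}[!t]
\centering
\caption{Guarantees for per-agent squared stationarity with constants independent of $n$. Neighborhoods grow at most like $b^r$, the aggregation radius is $\kappa$, and $u=\log b/\log(1/\rho)$. One may take $b=\Delta-1$ when $\Delta\ge3$.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\hline
\textbf{Result} & \textbf{Model access} & \textbf{Premises} & \textbf{Residual} & \textbf{Samples}\\
\hline
\cite[Thm.~6]{wang2026} & known & $(\Delta-1)\rho<1$, TD stability, curvature decay & spatial and feature terms & $\widetilde O(\epsilon^{-2})$\\
Theorem~\ref{thm:main}(a) & noisy queries & $b\rho^2<1$, fixed $\kappa$ & $O((b\rho^2)^\kappa)$ & $O(\epsilon^{-1})$\\
Theorem~\ref{thm:main}(b) & noisy queries & $b\rho^2<1$ & none & $O(\epsilon^{-(2+2u)/(2-u)})$\\
Theorems~\ref{thm:main}(c), \ref{thm:rate} & noisy queries & $\gamma b^{\kappa_\pi+1}<1$, e.g.\ any lattice & none & $\Theta(\epsilon^{-1})$\\
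Theorem~\ref{thm:threshold} & known & $(\Delta-1)\rho^2>1$ & -- & no bound exists\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} gives the model and assumptions. Section~\ref{sec:rep} builds the finite representation, and Section~\ref{sec:decay} localizes the gradient. Section~\ref{sec:alg} presents the algorithm and its estimation error. Section~\ref{sec:conv} states the upper and lower bounds, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The agents are the vertices $[n]$ of an undirected graph of maximum degree at most $\Delta\ge2$. The ball of radius $r$ around $i$ is $\cN_i^r$, with $\cN_i:=\cN_i^1$ and $D_r:=\max_i|\cN_i^r|$. Norms are Euclidean or operator norms, and $r\wedge r':=\min\{r,r'\}$. For a vector $v$ with one block per agent, $v_S$ is its restriction to $S\subseteq[n]$. Each agent lies in at most $D_r$ balls of radius $r$. Therefore, if each $e_\ell$ is supported on $\cN_\ell^r$,
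\begin{equation}\label{eq:overlap}
\sum_\ell\norm{v_{\cN_\ell^r}}^2\le D_r\norm{v}^2,\qquad
\Bigl\lVert\sum_\ell e_\ell\Bigr\rVert^2\le D_r\sum_\ell\norm{e_\ell}^2 .
\end{equation}
The symbol $C$ denotes a constant that may change from line to line. It depends only on $\Delta$, $\kappa_\pi$, $d_S$, $\gamma$, $\eta$, and the constants named in Sets A and B below. It never depends on $n$, $\epsilon$, the radius $\kappa$, or the parameter dimension $d_\theta$.

\subsection{Networked model and problem statement}

Agent $i$ has a state $s_i\in\R^{d_S}$ and an action $a_i$ in a compact set $\mathcal A_i\subset\R^{d_A}$. It receives the reward $r_i(s_{\cN_i},a_{\cN_i})$. The initial state has an arbitrary unknown law $\mu_0$. Given the state, the agents draw their actions independently from densities $\pi_i(\cdot\mid s_{\cN_i^{\kappa_\pi}};\theta_i)$, where $\theta_i\in\Theta_{0,i}\subset\R^{d_\theta}$. We put $h:=\kappa_\pi+1$ and $\Theta_0:=\prod_i\Theta_{0,i}$.

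For a discount factor $\gamma\in(0,1)$, define
\[
J_\ell(\theta):=\E_\theta\sum_{t\ge0}\gamma^t r_\ell\bigl(s^{(t)}_{\cN_\ell},a^{(t)}_{\cN_\ell}\bigr),\qquad J:=\sum_\ell J_\ell .
\]
Let $Q_\ell^\theta(s,a)$ be the same expectation started from the pair $(s,a)$. The discounted occupancy is $d^\theta:=(1-\gamma)\sum_t\gamma^t\,\mathrm{law}_\theta(s^{(t)})$. With $\psi_j:=\nabla_{\theta_j}\log\pi_j$, the policy gradient theorem~\cite{sutton1999} gives
\begin{equation}\label{eq:pg}
\nabla_{\theta_j}J_\ell(\theta)=(1-\gamma)^{-1}\,\E_{s\sim d^\theta,\,a\sim\pi_\theta}\bigl[Q_\ell^\theta(s,a)\,\psi_j\bigr].
\end{equation}
As in~\cite{wang2026}, the goal is $n^{-1}\E\norm{\cG_\eta(\theta)}^2\le\epsilon$, where
\[
\cG_\eta(\theta):=\eta^{-1}\bigl(\Pi_{\Theta_0}(\theta+\eta\nabla J(\theta))-\theta\bigr).
\]
Here $\eta>0$ is any fixed number. The value $\eta=1/(4L_J)$ used in~\cite{wang2026}, with $L_J$ a smoothness constant of $J$, is a special case.

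\subsection{Assumptions}

\begin{assumption}[Set A: Model and regularity]\hfill
\begin{enumerate}
\item[(A1)] $s_i'=f_i(s_{\cN_i},a_{\cN_i})+\varepsilon_i$. The drift $f_i$ is measurable with $\norm{f_i}\le B_f$, and the noises $\varepsilon_i\sim N(0,\sigma^2I)$ are independent across agents and times.
\item[(A2)] The rewards are measurable with $|r_i|\le\bar r$.
\item[(A3)] Each $\pi_i$ is jointly measurable and positive on a fixed support. On that support it is twice continuously differentiable in $\theta_i$ on an open convex set $U_i$, with $\norm{\nabla_{\theta_i}\log\pi_i}\le G$ and $\norm{\nabla^2_{\theta_i}\log\pi_i}\le G'$.
\item[(A4)] $\Theta_{0,i}\subset U_i$ is compact and convex and contains $\theta_i^{(0)}$. The set $U_i$ lies within distance $R$ of $\theta_i^{(0)}$.
\end{enumerate}
\end{assumption}

These are Set A and item (D3)(i) of~\cite{wang2026}, with continuity of the drift dropped and the bound on $U_i$ given a name. We write $U:=\prod_iU_i$.

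\begin{assumption}[Set B: Decay and growth]\hfill
\begin{enumerate}
\item[(B1)] There are $c>0$ and $\rho\in(0,1)$ such that $|Q_\ell^\theta(s,a)-Q_\ell^\theta(\tilde s,\tilde a)|\le c\rho^{r+1}$ whenever $\theta\in\Theta_0$, $r\ge1$, and the two pairs agree on $\cN_\ell^r$.
\item[(B2)] There are $C_D$ and $b>1$ such that $D_r\le C_Db^r$ for all $r$, and $b\rho^2<1$.
\end{enumerate}
\end{assumption}

For $\Delta\ge3$ we have $D_r\le3(\Delta-1)^r$, and for $\Delta=2$ we have $D_r\le2r+1$. Thus $(\Delta-1)\rho^2<1$ implies (B2), and so does the stronger condition $(\Delta-1)\rho<1$. Influence travels at most $h$ hops per step. Consequently, under Set A, (B1) always holds with
\begin{equation}\label{eq:baseline}
\rho_0:=\gamma^{1/h},\qquad c_0:=\frac{2\bar r}{(1-\gamma)\rho_0};
\end{equation}
see~\cite[Lemma~1]{wang2026}, whose proof uses only locality and bounded rewards.

\begin{assumption}[Set S: Sampling]\hfill
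\begin{enumerate}
\item[(S1)] An \emph{occupancy sample} under $\theta\in\Theta_0$ is an independent tuple $(s,a,s',a')$. Here $s\sim d^\theta$, the actions follow $\pi_\theta$, and $s'$ is the successor of $(s,a)$.
\item[(S2)] In a \emph{local query}, agent $j$ submits an input $z=(s_{\cN_j},a_{\cN_j})$. It receives $r_j(z)$ and $f_j(z)+\varepsilon$, with fresh noise $\varepsilon\sim N(0,\sigma^2I)$. The scale $\sigma$ is known.
\end{enumerate}
The \emph{sample count} of agent $j$ is the number of occupancy samples plus the number of its own queries.
\end{assumption}

Item (S1) is the oracle of~\cite{wang2026}. There each agent also knows its drift and reward, so it can answer (S2) by itself. All our upper bounds therefore hold in that model.

\section{Finite Representation Framework}\label{sec:rep}

No modulus of continuity is assumed, so a query says nothing about $f_j$ at any other input. We will instead couple all policies so that together they visit only a few inputs. The first tool makes many Gaussian transitions share few outcomes.

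\begin{lemma}[Gaussian rounding; Wilson~\cite{wilson2000}]\label{lem:round}
For each $\tau>0$ there is a random map $\cR:\R^{d_S}\to\R^{d_S}$ with two properties. For each fixed $x$, $\cR(x)-x\sim N(0,\tau^2I)$. For every realization and every $A\ge0$, the image of $[-A,A]^{d_S}$ has at most $(2+2A/\tau)^{d_S}$ points.
\end{lemma}

\begin{proof}
By scaling and by treating coordinates independently, assume $\tau=d_S=1$. For $y\in(0,1)$ let $I_y:=[-\sqrt{-2\log(1-y)},\sqrt{-2\log y})$. Its length $W_y$ is at least $\sqrt{2\log2}>1$. For each $\xi\in\R$, the set $\{y:\xi\in I_y\}$ has measure $e^{-\xi^2/2}$, so $W_y/\sqrt{2\pi}$ is a probability density on $(0,1)$. Draw $Y$ from it, and then draw $O$ uniformly from $[0,W_Y)$. Let $\cR(x)$ be the unique point of $O+W_Y\mathbb Z$ in $x+I_Y$.

Given $Y$, the difference $\cR(x)-x$ is uniform on $I_Y$. Its unconditional density is therefore $e^{-\xi^2/2}/\sqrt{2\pi}$. The image of $[-A,A]$ lies in an interval of length $2A+W_Y$, which contains at most $2+2A$ lattice points.
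\end{proof}

The second tool makes all policies share few actions. Fix an agent $j$ and an observation window $x$. Put $p:=\frac14e^{-2GR}$ and
\begin{equation}\label{eq:alpha}
\chi(a):=\frac{\pi_j(a\mid x;\theta_j)}{2e^{GR}\,\pi_j(a\mid x;\theta_j^{(0)})},\qquad
\alpha(a):=\frac{\chi(a)-p}{1-p}.
\end{equation}
By (A3)--(A4), $2p\le\chi\le\frac12$ for $\theta_j\in U_j$, and hence $0<\alpha\le\frac12$. A \emph{list} has a random length $m$ with $\Pb(m=k)=p(1-p)^{k-1}$, $k\ge1$. Its entries $Y_1,\dots,Y_m$ are drawn independently from $\pi_j(\cdot\mid x;\theta_j^{(0)})$. To select an action under $\theta_j$, scan the positions $k=1,\dots,m-1$ and stop at $k$ with probability $\alpha(Y_k)$. If no stop occurs, take position $m$. Let $\mathsf p_{\theta_j}(k)$ be the probability of selecting position $k$, given the list.

\begin{lemma}[Shared action lists]\label{lem:list}
Under Set A, for every $\theta_j\in U_j$, the selected entry has law $\pi_j(\cdot\mid x;\theta_j)$ after averaging over the list. For every realization of the list,
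\[
\sum_k\mathsf p_{\theta_j}(k)\norm{\nabla\log\mathsf p_{\theta_j}(k)}^2\le8G^2,\qquad
\sum_k\mathsf p_{\theta_j}(k)\norm{\nabla^2\log\mathsf p_{\theta_j}(k)}\le12G^2+4G'.
\]
\end{lemma}

The proof is in Appendix~\ref{app:list}. The derivative bounds do not depend on the length of the list.

Fix an action $a_j^\circ\in\mathcal A_j$ for each agent. For $B\subseteq[n]$, the \emph{$B$-pinned system} holds every agent $j\notin B$ at $(0,a_j^\circ)$ at all times. The agents in $B$ follow their own policies and dynamics. The choice $B=[n]$ gives the original network.

\begin{definition}[Scenario]\label{def:scenario}
Let $(s,s')$ be a pair of joint states, called the \emph{roots}. Set $\tau:=\sigma/\sqrt2$ and $\cX_{j,0}:=\{0,s_j,s_j'\}$. Given the finite alphabets $\cX_{j,t}$, each agent $j$ builds layer $t$ as follows, using fresh randomness.
\begin{enumerate}
\item Draw one length $m_{j,t}$. For each window $x\in\prod_{l\in\cN_j^{\kappa_\pi}}\cX_{l,t}$, draw a list of that length.
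\item Form the set $\cZ_{j,t}$ of all inputs $(x_{\cN_j},a_{\cN_j})$ obtained in the following way. Choose $x_l\in\cX_{l,t}$ for each $l\in\cN_j^h$. Then, for each $l\in\cN_j$, let $a_l$ be either $a_l^\circ$ or an entry of agent $l$'s list for the window $x_{\cN_l^{\kappa_\pi}}$.
\item Draw one map $\cR_{j,t}$ from Lemma~\ref{lem:round}. Query each $z\in\cZ_{j,t}$ twice, and let $\bar y(z)$ be the mean of the two returned states. Store $r_j(z)$ and $\mathrm{next}_{j,t}(z):=\cR_{j,t}(\bar y(z))$.
\item Set $\cX_{j,t+1}:=\{0\}\cup\{\mathrm{next}_{j,t}(z):z\in\cZ_{j,t}\}$.
\end{enumerate}
A \emph{$B$-pinned rollout} under $\theta$ starts the agents of $B$ at one of the two roots and pins the others. At time $t$, each $j\in B$ selects an action from the list of its current window, using fresh coins. It then moves to $\mathrm{next}_{j,t}$ of its current input.
\end{definition}

By induction, every input met by a rollout belongs to $\cZ_{j,t}$. Rollouts therefore need no further queries.

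\begin{theorem}[Exact finite representation]\label{thm:rep}
Under Sets A and S, the following hold conditionally on the roots.
\begin{enumerate}
\item[(a)] For every $\theta\in U$, every $B\subseteq[n]$, and either root, the $B$-pinned rollout has exactly the law of the $B$-pinned system started from that root. The law is taken over the scenario and the coins.
\item[(b)] $\E|\cZ_{j,t}|\le\Ctab$ for all $j$ and $t$, where $\Ctab$ depends only on $\Delta$, $\kappa_\pi$, $d_S$, $B_f/\sigma$, and $GR$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rep}. Averaging two queries removes half of the noise variance. The rounding map restores that half in a way that merges outcomes. This merging stops the growth that makes a trajectory tree exponential in its depth.

For comparison, consider the critic of~\cite[Defs.~1--2]{wang2026}. Its feature vector $\varphi(z)$ consists of the local reward and $m$ coordinates
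\[
\sqrt{2/m}\;q(z)\cos\bigl(\omega_k^\top f(z)/\sqrt{1-\alpha_0^2}+b_k\bigr),\qquad k\in[m].
\]
Here $0<q\le1$, $\alpha_0\in(0,1)$, $f(z)\in\R^d$ stacks the drifts of a neighborhood, $\omega_k\sim N(0,\sigma^{-2}I_d)$, and the $b_k$ are phases. The TD matrix is $\mathsf M=\E[\varphi(z)(\varphi(z)-\gamma\varphi(z'))^\top]$. Whether $\sigma_{\min}(\mathsf M)$ can be of order $1/m$ is left open there. It cannot.

\begin{proposition}[Conditioning of spectral critics]\label{prop:rff}
There is $m_0=m_0(d,B_f/\sigma,\alpha_0,\bar r)$ such that, for $m\ge m_0$, with probability at least $1-1/m$ over the features, $\sigma_{\min}(\mathsf M)\le\exp(-m^{1/d})$ for every law of $(z,z')$.
\end{proposition}

\begin{proof}
Let $k_0$ be the largest integer with $k_0^d<m$, so that $k_0\ge m^{1/d}-1$. A Gaussian union bound gives $\max_k\norm{\omega_k}\le\sigma^{-1}\sqrt{2d\log(2dm^2)}$ with probability at least $1-1/m$. Since $\norm{f}\le\sqrt d\,B_f$, all the quantities $|\omega_k^\top f|/\sqrt{1-\alpha_0^2}$ are then at most some $\Omega_m=O(\sqrt{\log m})$.

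The Taylor polynomials in $f$ of degree $k_0-1$ of the $m$ cosines lie in a space of dimension at most $k_0^d<m$. Some unit vector $v\in\R^m$ therefore combines them to zero. Extend $v$ by a zero in the reward coordinate. The Taylor remainders give $|v^\top\varphi(z)|\le\sqrt2\,\Omega_m^{k_0}/k_0!$ for all $z$. Hence
\[
\sigma_{\min}(\mathsf M)\le\norm{\mathsf M^\top v}\le2\sqrt{\bar r^2+2}\,\sqrt2\,(e\Omega_m/k_0)^{k_0},
\]
which is at most $\exp(-m^{1/d})$ for large $m$.
\end{proof}

The residual in~\cite[Thm.~6]{wang2026} is at least a constant times $1/m$, and the prescribed critic batch is at least $\sigma_{\min}(\mathsf M)^{-2}$. On a fixed network $d\le nd_S$. To certify total accuracy $\epsilon$ with constant probability, that theorem therefore prescribes $\exp(\Omega(\epsilon^{-1/(nd_S)}))$ samples. This is a statement about the guarantee and not a lower bound for that algorithm.

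\section{Exponential Decay and Gradient Localization}\label{sec:decay}

Put $\beta_0:=20G^2+4G'$ and $\beta:=\bar r\beta_0/(1-\gamma)^2$. A single local reward has derivatives bounded independently of $n$, in the continuous system and in each scenario.

\begin{lemma}[Derivatives of one reward]\label{lem:deriv}
Assume Set A. Let $F(\theta)$ be the expected reward of agent $\ell$ at time $t$, either in a $B$-pinned system or in a $B$-pinned rollout of a fixed scenario. Then $F$ depends only on the blocks $\theta_j$ with $j\in B\cap\cN_\ell^{ht+1}$. On $U$,
\[
\norm{\nabla F}\le\bar r\sqrt{(t+1)\beta_0},\qquad\norm{\nabla^2F}\le\bar r(t+1)\beta_0 .
\]
In particular, $J_\ell$ and its pinned versions are $\beta$-smooth.
\end{lemma}

Fix an aggregation radius $\kappa\ge1$, and let $P_\ell$ be the coordinate projection onto the blocks in $\cN_\ell^\kappa$. Define
\[
g:=\sum_\ell P_\ell\nabla J_\ell,\qquad L_\kappa:=\beta D_\kappa,\qquad
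T_\kappa:=\frac{cG}{1-\gamma}\sum_{r>\kappa}\rho^r\sqrt{D_r}.
\]

\begin{lemma}[Shell summation]\label{lem:shell}
Under Sets A and B, whenever $\theta$ and $\theta+v$ lie in $\Theta_0$,
\begin{align}
\norm{\nabla J(\theta)-g(\theta)}&\le\sqrt n\,T_\kappa,\label{eq:tail}\\
J(\theta+v)-J(\theta)&\ge\ip{g(\theta)}{v}-\tfrac12L_\kappa\norm v^2-\sqrt n\,T_\kappa\norm v.\label{eq:model}
\end{align}
\end{lemma}

The threshold comes from the square root in $T_\kappa$. The scores of different agents are orthogonal. Hence the gradient of $J_\ell$ on an entire shell at distance $r$ has norm $O(\rho^r)$, however many agents the shell contains. Bounding the agents one at a time would give $\rho^rD_r$ in the sum. Inequality~\eqref{eq:model} takes the place of global smoothness of $J$.

Next we confine each reward to a bounded region. Let $\bar\kappa:=2\kappa+\kappa_\pi$ and $B_\ell:=\cN_\ell^{\bar\kappa}$. Let $\bar J_\ell$ be the discounted reward of agent $\ell$ in the $B_\ell$-pinned system started from $\mu_0$. Put
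\[
\bar g:=\sum_\ell P_\ell\nabla\bar J_\ell,\qquad\delta_\kappa:=\frac{c\rho^{2\kappa+1}}{1-\gamma}.
\]

\begin{lemma}[Pinning error]\label{lem:pin}
Under Sets A and B, $|J_\ell-\bar J_\ell|\le\delta_\kappa$ on $\Theta_0$. Whenever $\theta$ and $\theta+v$ lie in $\Theta_0$,
\begin{equation}\label{eq:pin}
|\ip{g(\theta)-\bar g(\theta)}{v}|\le2n\delta_\kappa+L_\kappa\norm v^2 .
\end{equation}
\end{lemma}

Lemmas~\ref{lem:deriv}--\ref{lem:pin} are proved in Appendix~\ref{app:decay}. Note that (B1) is used only for the true system. It need not hold inside a scenario.

\section{Algorithm and Estimation Analysis}\label{sec:alg}

\subsection{Empirical gradient field}

Fix integers $N,H\ge1$ and set $N_t:=\lceil N/(t+1)^2\rceil$. Draw $N$ occupancy samples under $\theta^{(0)}$. Use the pair $(s^\omega,s'^\omega)$ from sample $\omega\in[N]$ as the roots of an independent scenario. Layer $t<H$ is built only in the scenarios $\omega\le N_t$. By Theorem~\ref{thm:rep}(b), the expected sample count of each agent is at most
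\begin{equation}\label{eq:count}
N+2\Ctab\sum_{t<H}N_t\le N+2\Ctab(2N+H).
\end{equation}

Let $F^\omega_{\ell,t}(\theta;s)$ be the expected reward of agent $\ell$ at time $t$ in the $B_\ell$-pinned rollout of scenario $\omega$ from the root $s$. The expectation is over the coins only. Define
\begin{equation}\label{eq:field}
Y^\omega_{\ell,t}(\theta):=\frac{F^\omega_{\ell,t}(\theta;s^\omega)-\gamma F^\omega_{\ell,t}(\theta;s'^\omega)}{1-\gamma},\qquad
\tilde g:=\sum_\ell\sum_{t<H}\frac{\gamma^t}{N_t}\sum_{\omega\le N_t}P_\ell\nabla Y^\omega_{\ell,t}.
\end{equation}
The signed combination converts occupancy samples into samples of $\mu_0$, because
\begin{equation}\label{eq:flow}
\mathrm{law}(s^\omega)-\gamma\,\mathrm{law}(s'^\omega)=(1-\gamma)\mu_0 .
\end{equation}

\begin{lemma}[Uniform estimation error]\label{lem:unif}
Under Sets A and S,
\[
\frac1n\,\E\sup_{\theta\in\Theta_0}\norm{\tilde g(\theta)-\bar g(\theta)}^2\le C\Bigl(\frac{d_\theta\Lambda_\kappa^2}{N}+D_\kappa\gamma^H\Bigr),
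\]
where
\[
\Lambda_\kappa:=\sum_{t\ge0}\gamma^t(t+1)^2\sqrt{D_{\kappa\wedge(ht+1)}\,D_{\bar\kappa\wedge(ht+1)}} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:unif}. Since the bound is uniform in $\theta$, all iterations can use the same data.

\subsection{Rollout estimator}

To estimate the summand of $\tilde g(\theta)$ that belongs to $\ell$, draw $t\ge0$ with probability $(1-\gamma)\gamma^t$. If $t\ge H$, return zero. Otherwise draw $\omega$ uniformly from $[N_t]$, and run a $B_\ell$-pinned rollout of scenario $\omega$ from each root up to time $t$. Let $\mathsf r,\mathsf r'$ be the two rewards of agent $\ell$ at time $t$. Let $\Psi,\Psi'$ be the accumulated scores $\nabla\log\mathsf p$ of the selected list positions. Return
\begin{equation}\label{eq:est}
(1-\gamma)^{-2}P_\ell(\mathsf r\Psi-\gamma\mathsf r'\Psi').
\end{equation}

Given the data, this estimator is unbiased by the likelihood-ratio identity. The scores of one agent are martingale differences, so Lemma~\ref{lem:list} gives $\E[\norm{P_\ell\Psi}^2\mid t,\omega,\text{data}]\le8G^2(t+1)D_\kappa$, and likewise for $\Psi'$. The second moment of~\eqref{eq:est} is thus at most $32\bar r^2G^2D_\kappa/(1-\gamma)^5$. Let $\hat g$ be the sum over $\ell$ of averages of $M$ copies, with all copies independent given the data. Then
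\begin{equation}\label{eq:batch}
\E\bigl[\norm{\hat g-\tilde g(\theta)}^2\bigm|\text{data},\theta\bigr]\le CnD_\kappa/M .
\end{equation}

\subsection{Algorithm}

\begin{algorithm}[!t]
\caption{Local policy gradient on finite scenarios}\label{alg:main}
\textbf{Input:} $\theta^{(0)}$, radius $\kappa$, integers $N,H,M,K$, step size $\eta_0$.
\begin{algorithmic}[1]
\State Draw $N$ occupancy samples under $\theta^{(0)}$.
\State For $t=0,\dots,H-1$, build layer $t$ of the scenarios $\omega\le N_t$ (Definition~\ref{def:scenario}).
\For{$k=0,\dots,K-1$}
\State For each $\ell$, average $M$ independent copies of~\eqref{eq:est} at $\theta^{(k)}$.
\State Each agent $i$ forms $\hat g_i^{(k)}$ by summing its block of these averages over $\ell\in\cN_i^\kappa$.
\State $\theta_i^{(k+1)}\gets\Pi_{\Theta_{0,i}}(\theta_i^{(k)}+\eta_0\hat g_i^{(k)})$.
\EndFor
\end{algorithmic}
\textbf{Output:} $\hat\theta=\theta^{(k)}$ for an independent uniform $k\in\{0,\dots,K-1\}$.
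\end{algorithm}

Algorithm~\ref{alg:main} takes all its samples before the first update. Each agent stores its own tables and computes its own coordinate of each rollout, so it needs no other agent's drift, reward function, or policy. Messages travel at most $\bar\kappa+h$ hops. An agent belongs to at most $D_{\bar\kappa}$ regions $B_\ell$, and so performs $O(KMD_{\bar\kappa})$ table steps in expectation.

\section{Convergence and Sample Complexity}\label{sec:conv}

\subsection{Main convergence bound}

\begin{theorem}[Projected-gradient convergence]\label{thm:conv}
Under Sets A, B, and S, with $\eta_0=\min\{\eta,1/(8L_\kappa)\}$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:conv}
\frac1n\E\norm{\cG_\eta(\hat\theta)}^2\le\frac{8\bar r}{(1-\gamma)\eta_0K}
+C\Bigl(\frac{d_\theta\Lambda_\kappa^2}{N}+D_\kappa\gamma^H+\frac{D_\kappa}{M}\Bigr)
+24T_\kappa^2+\frac{16\delta_\kappa}{\eta_0}.
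\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The expectation covers all randomness, with no conditioning on a favorable event.

\subsection{Sample complexity}

\begin{theorem}[Sample complexity]\label{thm:main}
Assume Sets A and S, and let $\epsilon\in(0,1)$. With suitable inputs, Algorithm~\ref{alg:main} has the following guarantees. Each bound applies to the expected sample count of every agent and is independent of $n$.
\begin{enumerate}
\item[(a)] Under Set B, for every $\kappa\ge1$, it attains $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2\le\epsilon+C(b\rho^2)^\kappa$ with at most $Cd_\theta D_\kappa D_{\bar\kappa}/\epsilon$ samples.
\item[(b)] Under Set B, it attains $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2\le\epsilon$ with at most
\[
C\,d_\theta\,\epsilon^{-(2+2u)/(2-u)}\quad\text{samples},\qquad u:=\frac{\log b}{\log(1/\rho)}\in(0,2).
\]
\item[(c)] If $D_r\le C_Db^r$ for all $r$, with $b>1$ and $\gamma b^{\kappa_\pi+1}<1$, then it attains $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2\le\epsilon$ with at most $Cd_\theta/\epsilon$ samples. No decay assumption is needed.
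\end{enumerate}
\end{theorem}

\begin{proof}
We have $1/\eta_0\le CD_\kappa$. By (B2), the last two terms of~\eqref{eq:conv} are therefore at most $C(b\rho^2)^\kappa$. The other terms sum to at most $\epsilon/2$ if
\[
K=M=\lceil CD_\kappa/\epsilon\rceil,\qquad H=\lceil C\log(2D_\kappa/\epsilon)\rceil,\qquad N=\lceil Cd_\theta\Lambda_\kappa^2/\epsilon\rceil
\]
with $C$ large enough. Since $\Lambda_\kappa^2\le CD_\kappa D_{\bar\kappa}$, the count~\eqref{eq:count} gives (a).

For (b), take the smallest $\kappa\ge1$ for which $C(b\rho^2)^\kappa\le\epsilon/2$. Then $\kappa\le C\log(2/\epsilon)$ and $b^\kappa\le C\epsilon^{-u/(2-u)}$. Now use $D_\kappa D_{\bar\kappa}\le Cb^{3\kappa}$ and $1+3u/(2-u)=(2+2u)/(2-u)$.

For (c), Set B holds with the pair~\eqref{eq:baseline}, because $b\rho_0<1$. Choose $\kappa$ as in (b). Then $H\le C\log(2/\epsilon)$, and
\[
\Lambda_\kappa\le C_Db\sum_{t\ge0}(\gamma b^h)^t(t+1)^2\le C
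\]
uniformly in $\kappa$. The claim follows from~\eqref{eq:count}.
\end{proof}

\begin{remark}[Comparison with~\cite{wang2026}]
Parts (a) and (b) apply whenever the hypotheses of~\cite[Thm.~6]{wang2026} hold. At a fixed radius, part (a) lowers the exponent from $2$ to $1$ and removes the feature residual. For $\Delta\ge3$, it also reduces the spatial residual from order $((\Delta-1)^2\rho^2)^\kappa$ to order $((\Delta-1)\rho^2)^\kappa$. Part (b) removes the residual entirely. With $b=\Delta-1$, it extends the admissible range from $u<1$ to $u<2$.
\end{remark}

\begin{remark}[Range of the optimal rate]
A family has subexponential growth if for every $b>1$ there is a $C_D$ with $D_r\le C_Db^r$. Paths and lattices of any fixed dimension are examples, and so is any single finite network. For such families, part (c) applies at every $\gamma<1$. It also applies whenever the condition $(\Delta-1)\rho<1$ holds at the baseline rate $\rho_0$. Under polynomial growth, each agent performs $\widetilde O(\epsilon^{-2})$ table steps and communicates over $O(\log(1/\epsilon))$ hops.
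\end{remark}

\subsection{Lower bounds}

The next two results apply to every randomized method with output $\hat\theta\in\Theta_0$. The method may be centralized, and it may choose its queries and sampling policies adaptively. Both are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality of the rate]\label{thm:rate}
Fix $\gamma$ and $\eta$. There are $c_1,\epsilon_1>0$ such that the following holds on every graph and for every $\epsilon\le\epsilon_1$. There is a finite family of instances satisfying Set A with absolute constants and (B1) with any $(c,\rho)$. Any method whose expected sample counts are at most $c_1/\epsilon$ on this family has $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2>\epsilon$ on some member. The family can be chosen so that the drifts and rewards are known, or alternatively so that $\mu_0$ is known.
\end{theorem}

\begin{theorem}[Sharpness of the threshold]\label{thm:threshold}
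Let $\Delta\ge3$ and $\rho\in(0,1)$ satisfy $(\Delta-1)\rho^2>1$. There are constants for Set A and (B1), with decay base $\rho$ and depending only on $(\Delta,\rho)$, for which the following holds. For every $N\ge1$ and $\eta>0$, there is a finite family of instances on a $\Delta$-regular graph, with common known drifts and rewards. Any method using at most $N$ occupancy samples in expectation on this family has
\[
n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2\ge\frac1{8\eta^2}
\]
on some member.
\end{theorem}

Theorems~\ref{thm:main}(b) and~\ref{thm:threshold} together place the boundary of scalable learning at $(\Delta-1)\rho^2=1$. In the supercritical example, a rare initial state is amplified through the network until it dominates the gradient.

\section{Conclusion}\label{sec:end}

A continuous Gaussian network can be replaced, for all bounded-score policies at once, by a random finite network with the same trajectory laws and bounded expected local size. This removes the critic, along with its residual and its excitation premise, and gives the optimal rate $\Theta(1/\epsilon)$ on graphs of subexponential growth. On general bounded-degree graphs, sample complexity independent of the network size is possible when $(\Delta-1)\rho^2<1$ and impossible in the worst case when $(\Delta-1)\rho^2>1$. The critical case, the optimal exponent under exponential growth, and the best rate available from trajectories alone remain open.

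\appendices

\section{Proof of Lemma~\ref{lem:list} (shared action lists)}\label{app:list}

\emph{Law of the selected entry.} A list can be generated from an infinite independent sequence $Y_1,Y_2,\dots$ by declaring each position terminal, independently, with probability $p$, and cutting at the first terminal position. A scan that reaches position $k$ then stops there with probability $p+(1-p)\alpha(Y_k)=\chi(Y_k)$. This is rejection sampling with independent trials. The accepted value has density proportional to $\pi_j(\cdot\mid x;\theta_j^{(0)})\chi$, which is proportional to $\pi_j(\cdot\mid x;\theta_j)$.

\emph{Derivatives.} We have $\nabla\chi=\chi\psi_j$ and $\nabla^2\chi=\chi(\psi_j\psi_j^\top+\nabla\psi_j)$. Since $\chi\ge2p$, also $\chi/(1-p)\le2\alpha$. Hence
\[
\norm{\nabla\alpha}\le2G\alpha,\qquad\norm{\nabla^2\alpha}\le2(G^2+G')\alpha .
\]
Consider one coin with success probability $\alpha\le\frac12$. Its score has mean zero and second moment
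\[
\frac{\norm{\nabla\alpha}^2}{\alpha(1-\alpha)}\le8G^2\alpha .
\]
The expected norm of the Hessian of its log-likelihood is at most
\[
2\norm{\nabla^2\alpha}+\frac{\norm{\nabla\alpha}^2}{\alpha(1-\alpha)}\le(12G^2+4G')\alpha .
\]
Now $\log\mathsf p_{\theta_j}(k)$ is the sum of the log-likelihoods of the coins tossed, and their scores are martingale differences. Both bounds follow on summing over the coins, because
\[
\sum_{k<m}\Pb(\text{coin $k$ is tossed}\mid\text{list})\,\alpha(Y_k)=\Pb(\text{stop before $m$}\mid\text{list})\le1.\tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:rep} (exact finite representation)}\label{app:rep}

All finite sets are kept in lexicographic order, which makes the construction measurable.

\emph{(a) Exactness.} Condition on the roots, the layers before $t$, and the coins before time $t$. This determines the alphabets $\cX_{j,t}$ and the state of the rollout at time $t$. The lists at the current windows, their lengths, and the time-$t$ coins are fresh and independent across agents. By Lemma~\ref{lem:list}, the agents of $B$ therefore choose independent actions with the correct policy laws.

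Now condition also on all time-$t$ lists and coins. This determines the sets $\cZ_{j,t}$ and the current inputs $z_j\in\cZ_{j,t}$. The query noises and rounding maps are still fresh and independent across agents. We have $\bar y(z_j)-f_j(z_j)\sim N(0,\tau^2I)$. Given $\bar y(z_j)$, Lemma~\ref{lem:round} gives $\cR_{j,t}(\bar y(z_j))-\bar y(z_j)\sim N(0,\tau^2I)$. Since $2\tau^2=\sigma^2$, the successor states are independent with laws $N(f_j(z_j),\sigma^2I)$. Induction on $t$ proves (a).

\emph{(b) Size.} Let $\zeta_t:=\max_j\E|\cZ_{j,t}|$ and $q:=\Delta^{h+1}\ge D_h$. By construction,
\[
|\cZ_{j,t}|\le\prod_{l\in\cN_j^h}|\cX_{l,t}|\prod_{l\in\cN_j}(m_{l,t}+1).
\]
The lengths have mean $1/p$ and are independent of each other and of the time-$t$ alphabets. The arithmetic--geometric mean inequality and $|\cX_{l,t}|\ge1$ then give
\begin{equation}\label{eq:size}
\zeta_t\le(1+1/p)^{\Delta+1}\max_l\E|\cX_{l,t}|^q .
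\end{equation}

Given $\cZ_{j,t}$, the coordinates of $(\bar y(z)-f_j(z))/\tau$, for $z\in\cZ_{j,t}$, are $d_S|\cZ_{j,t}|$ standard Gaussian variables. Let $\Xi$ be their largest absolute value. All the points $\bar y(z)$ lie in the centered cube of half-width $B_f+\tau\Xi$, so Lemma~\ref{lem:round} gives
\[
|\cX_{j,t+1}|\le1+(2+2B_f/\tau+2\Xi)^{d_S}.
\]
Put $k:=qd_S$ and let $\xi\sim N(0,1)$. Bounding a maximum by a sum,
\[
\E\,\Xi^k\le(\E\,\Xi^{2k})^{1/2}\le(d_S\,\zeta_t\,\E\xi^{2k})^{1/2}.
\]
Together with~\eqref{eq:size} and $|\cX_{j,0}|\le3$, this yields
\[
\zeta_0\le C_1,\qquad\zeta_{t+1}\le C_1(1+\sqrt{\zeta_t}),
\]
for some $C_1\ge1$ depending only on the listed quantities. By induction, $\zeta_t\le4C_1^2=:\Ctab$ for all $t$.\hfill\qedsymbol

\section{Proofs of Lemmas~\ref{lem:deriv}--\ref{lem:pin} (gradient localization)}\label{app:decay}

\subsection*{Proof of Lemma~\ref{lem:deriv}}

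Realize every transition and every choice by an independent random variable that does not depend on $\theta$. The reward at time $t$ depends on the state-action variables in $\cN_\ell^1$. Each step backward in time enlarges this radius by at most $h$. Hence only the choices of agents in $B\cap\cN_\ell^{ht+1}$ affect it.

Call an action (in the continuous system) or a list position (in a scenario) a \emph{choice}. With respect to a measure that does not depend on $\theta$, the path up to time $t$ has a density equal to the product of the choice likelihoods. We may differentiate twice under the integral. In a scenario the integral is a finite sum. In the continuous system, the likelihood ratio to $\theta^{(0)}$ and its first two derivatives are bounded on $U$.

Fix a direction $v$. Let $Z$ and $Z'$ be the first and second derivatives of the path log-likelihood along $v$, and let $\mathsf r$ be the reward at time $t$. Then
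\[
\partial_vF=\E[\mathsf rZ],\qquad\partial_v^2F=\E[\mathsf r(Z^2+Z')].
\]
Given the past, the choices at one time are independent and their scores are centered. The summands of $Z$ are therefore orthogonal across agents and times. By (A3) in the continuous system, and by Lemma~\ref{lem:list} in a scenario,
\[
\E Z^2\le8G^2(t+1)\norm v^2,\qquad\E|Z'|\le(12G^2+4G')(t+1)\norm v^2 .
\]
These give the two derivative bounds. Summing them with weights $\gamma^t$ gives $\beta$-smoothness.\hfill\qedsymbol

\subsection*{Proof of Lemma~\ref{lem:shell}}

Let $r\ge2$ and $\theta\in\Theta_0$, and let $w$ be supported outside $\cN_\ell^{r-1}$. Define $\tilde Q$ from $Q_\ell^\theta$ by replacing each action $a_j$, $j\notin\cN_\ell^{r-1}$, with $a_j^\circ$. By (B1), $|Q_\ell^\theta-\tilde Q|\le c\rho^r$.

Given the state, the variable $Z:=\sum_j\ip{\psi_j}{w_j}$ is centered and independent of $\tilde Q$, and its second moment is at most $G^2\norm w^2$. Hence~\eqref{eq:pg} and the Cauchy--Schwarz inequality give
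\begin{equation}\label{eq:oneshell}
|\ip{\nabla J_\ell(\theta)}{w}|=\frac{|\E[(Q_\ell^\theta-\tilde Q)Z]|}{1-\gamma}\le\frac{cG}{1-\gamma}\rho^r\norm w .
\end{equation}
Letting $r\to\infty$ shows that agents in other connected components contribute nothing.

Take arbitrary points $\theta^1,\dots,\theta^n\in\Theta_0$ and any vector $v$. Split $(I-P_\ell)v$ into the shells $\cN_\ell^r\setminus\cN_\ell^{r-1}$, $r>\kappa$, and apply~\eqref{eq:oneshell} to each. By Cauchy--Schwarz over $\ell$ and~\eqref{eq:overlap},
\begin{equation}\label{eq:allshells}
\sum_\ell|\ip{\nabla J_\ell(\theta^\ell)}{(I-P_\ell)v}|
\le\frac{cG}{1-\gamma}\sum_{r>\kappa}\rho^r\sum_\ell\norm{v_{\cN_\ell^r}}\le\sqrt n\,T_\kappa\norm v .
\end{equation}
Taking every $\theta^\ell=\theta$ proves~\eqref{eq:tail}.

For~\eqref{eq:model}, note that $\theta+P_\ell v\in\Theta_0$ because $\Theta_0$ is a product. Smoothness gives
\[
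J_\ell(\theta+P_\ell v)-J_\ell(\theta)\ge\ip{P_\ell\nabla J_\ell(\theta)}{v}-\tfrac\beta2\norm{P_\ell v}^2 .
\]
The mean value theorem gives a point $\theta^\ell\in\Theta_0$ with
\[
J_\ell(\theta+v)-J_\ell(\theta+P_\ell v)=\ip{\nabla J_\ell(\theta^\ell)}{(I-P_\ell)v}.
\]
Add these two relations, sum over $\ell$, and use~\eqref{eq:overlap} and~\eqref{eq:allshells}.\hfill\qedsymbol

\subsection*{Proof of Lemma~\ref{lem:pin}}

Let $X_t$ be the joint state-action pair of the $B_\ell$-pinned system, including the pinned values. Let $X'$ be obtained from $X_t$ by one step of the unpinned dynamics and policy. Couple $X'$ and $X_{t+1}$ through common noise and common action randomization. Their states agree on $B_\ell$, so their actions agree on $\cN_\ell^{\bar\kappa-\kappa_\pi}=\cN_\ell^{2\kappa}$. The Bellman equation and (B1) give
\[
\bigl|Q_\ell^\theta(X_t)-r_\ell(X_t)-\gamma\E[Q_\ell^\theta(X_{t+1})\mid X_t]\bigr|\le\gamma c\rho^{2\kappa+1}.
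\]
Multiplying by $\gamma^t$, taking expectations, and summing shows that $|\E Q_\ell^\theta(X_0)-\bar J_\ell|\le\gamma\delta_\kappa$. The same coupling at time zero gives $|\E Q_\ell^\theta(X_0)-J_\ell|\le c\rho^{2\kappa+1}=(1-\gamma)\delta_\kappa$. Hence $|J_\ell-\bar J_\ell|\le\delta_\kappa$.

The difference $E_\ell:=J_\ell-\bar J_\ell$ is $2\beta$-smooth. Taylor's formula between the feasible points $\theta$ and $\theta+P_\ell v$ gives
\[
|\ip{\nabla E_\ell(\theta)}{P_\ell v}|\le2\delta_\kappa+\beta\norm{P_\ell v}^2 .
\]
Summing over $\ell$ and using~\eqref{eq:overlap} proves~\eqref{eq:pin}.\hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:unif} (uniform estimation error)}\label{app:unif}

We use the following consequence of~\cite[Thm.~2.14.1]{vdvw1996}. Let $\mathcal F$ be a pointwise separable class of measurable functions bounded by $A$, and let $\mathsf N(\cdot)$ be its covering number in the supremum norm. For independent identically distributed $X_1,\dots,X_k$ and a universal constant $C_0$,
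\begin{equation}\label{eq:dudley}
\Bigl(\E\sup_{\phi\in\mathcal F}\Bigl|\frac1k\sum_{i\le k}\phi(X_i)-\E\phi(X_1)\Bigr|^2\Bigr)^{1/2}
\le\frac{C_0A}{\sqrt k}\int_0^1\sqrt{1+\log\mathsf N(xA)}\,dx .
\end{equation}

\emph{Step 1 (unbiasedness).} Let $\bar F_{\ell,t}(\theta)$ be the expected reward of agent $\ell$ at time $t$ in the $B_\ell$-pinned system started from $\mu_0$. Theorem~\ref{thm:rep}(a) and~\eqref{eq:flow} give $\E Y^\omega_{\ell,t}=\bar F_{\ell,t}$ on the open set $U$. The gradients are bounded by Lemma~\ref{lem:deriv}, so $\E\nabla Y^\omega_{\ell,t}=\nabla\bar F_{\ell,t}$. Set
\[
e_{\ell,t}:=\frac1{N_t}\sum_{\omega\le N_t}\nabla Y^\omega_{\ell,t}-\nabla\bar F_{\ell,t}.
\]

\emph{Step 2 (one reward and one time).} By Lemma~\ref{lem:deriv}, $Y^\omega_{\ell,t}$ depends only on $\theta_S$, where $S:=\cN_\ell^{\bar\kappa\wedge(ht+1)}$. Put $\lambda_t:=\sqrt{(t+1)\beta_0}$ and $A:=2\bar r\lambda_t/(1-\gamma)$. Consider the functions $\phi_{\theta,v}:=\ip{\nabla Y_{\ell,t}(\theta)}{v}$ of the scenario, for $\theta\in\Theta_0$ and $\norm v\le1$ with $v$ supported on $S$. They are bounded by $A$ and satisfy
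\[
|\phi_{\theta,v}-\phi_{\theta',v'}|\le A\bigl(\norm{v-v'}+\lambda_t\norm{\theta_S-\theta'_S}\bigr).
\]
The vector $\theta_S$ ranges over a subset of a ball of radius $R\sqrt{|S|}$, and $|S|\le\Delta^{ht+2}$. Volumetric covering bounds give, for $0<x\le1$,
\[
\log\mathsf N(xA)\le d_\theta|S|\Bigl[\log\Bigl(1+\frac4x\Bigr)+\log\Bigl(1+\frac{4\lambda_tR\sqrt{|S|}}{x}\Bigr)\Bigr]
\le Cd_\theta|S|\Bigl(t+1+\log\frac1x\Bigr).
\]
By~\eqref{eq:dudley} and $N_t\ge N/(t+1)^2$,
\[
\E\sup_{\Theta_0}\norm{e_{\ell,t}}^2\le Cd_\theta D_{\bar\kappa\wedge(ht+1)}\frac{(t+1)^4}{N}.
\]

\emph{Step 3 (summation).} We have
\[
\tilde g-\bar g=\sum_{t<H}\gamma^t\sum_\ell P_\ell e_{\ell,t}-\sum_{t\ge H}\gamma^t\sum_\ell P_\ell\nabla\bar F_{\ell,t}.
\]
The vector $P_\ell e_{\ell,t}$ is supported on $\cN_\ell^{\kappa\wedge(ht+1)}$. Apply~\eqref{eq:overlap} for each $t$, and then Minkowski's inequality over $t$. The supremum of the norm of the first sum has root mean square at most $C\Lambda_\kappa\sqrt{nd_\theta/N}$. By~\eqref{eq:overlap} and Lemma~\ref{lem:deriv}, the second sum has norm at most
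\[
\sqrt{nD_\kappa}\,\bar r\sum_{t\ge H}\gamma^t\lambda_t\le C\sqrt{nD_\kappa}\,\gamma^{H/2}.
\]
Squaring proves the lemma.\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:conv} (convergence)}\label{app:conv}

Fix an iteration. Write $\theta=\theta^{(k)}$, $\theta^+=\theta^{(k+1)}$, and $\hat g=\hat g^{(k)}$, and put
\[
a:=\norm{\hat g-\bar g(\theta)}+\sqrt n\,T_\kappa .
\]
For every $v$ with $\theta+v\in\Theta_0$, Lemmas~\ref{lem:shell} and~\ref{lem:pin} give
\begin{align}
J(\theta+v)-J(\theta)&\ge\ip{\hat g}{v}-a\norm v-\tfrac32L_\kappa\norm v^2-2n\delta_\kappa,\label{eq:I}\\
\ip{\nabla J(\theta)}{v}&\le\ip{\hat g}{v}+a\norm v+L_\kappa\norm v^2+2n\delta_\kappa.\label{eq:II}
\end{align}
Let $\Gamma$ be the maximum of $\ip{\hat g}{v}-\norm v^2/(2\eta_0)$ over these $v$. It is attained at the projected step $v=\theta^+-\theta$.

\emph{Step 1 (ascent).} In~\eqref{eq:I} take $v=\theta^+-\theta$. Use $a\norm v\le\eta_0a^2+\norm v^2/(4\eta_0)$ and $\frac32L_\kappa\le1/(4\eta_0)$. This gives
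\[
J(\theta^+)-J(\theta)\ge\Gamma-\eta_0a^2-2n\delta_\kappa .
\]

\emph{Step 2 (the true mapping).} In~\eqref{eq:II} take $v=\eta_0\cG_{\eta_0}(\theta)$. The optimality condition of the projection gives $\ip{\nabla J(\theta)}{v}\ge\norm v^2/\eta_0$. On the right side, use
\[
\ip{\hat g}{v}\le\Gamma+\frac{\norm v^2}{2\eta_0},\qquad
a\norm v\le2\eta_0a^2+\frac{\norm v^2}{8\eta_0},\qquad
L_\kappa\le\frac1{8\eta_0}.
\]
We obtain $\norm v^2/(4\eta_0)\le\Gamma+2\eta_0a^2+2n\delta_\kappa$. Combining this with Step 1, on every sample path,
\[
\frac{\eta_0}{4}\norm{\cG_{\eta_0}(\theta)}^2\le J(\theta^+)-J(\theta)+3\eta_0a^2+4n\delta_\kappa .
\]

\emph{Step 3 (summation).} The range of $J$ has length at most $2n\bar r/(1-\gamma)$. Also $a^2\le2\norm{\hat g-\bar g(\theta)}^2+2nT_\kappa^2$, and
\[
\norm{\hat g-\bar g(\theta)}^2\le2\norm{\hat g-\tilde g(\theta)}^2+2\sup_{\Theta_0}\norm{\tilde g-\bar g}^2 .
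\]
The expectations of the last two terms are bounded by~\eqref{eq:batch} and Lemma~\ref{lem:unif}. The supremum accounts for the dependence of $\theta$ on the data. Sum over $k<K$ and multiply by $4/(\eta_0nK)$. This gives~\eqref{eq:conv} with $\cG_{\eta_0}$ on the left. Finally, $\norm{\cG_\eta(\theta)}$ is nonincreasing in $\eta$~\cite[Thm.~10.9]{beck2017}, and $\eta\ge\eta_0$.\hfill\qedsymbol

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:threshold} (lower bounds)}\label{app:lower}

Both constructions use $\sigma=1$, $\kappa_\pi=0$, $\mathcal A_i=\Theta_{0,i}=[-1,1]$, $\theta_i^{(0)}=0$, and the state-independent policy
\[
\pi_i(a;\theta_i)=\tfrac12\bigl(1+\theta_ia/2\bigr).
\]
Conditions (A3)--(A4) hold with $U_i=(-\frac32,\frac32)$, $G=2$, $G'=4$, and $R=\frac32$. The action has mean $\theta_i/6$, and $|a|$ is uniform on $[0,1]$ for every $\theta_i$. Instances are indexed by $z\in\{-1,1\}^n$. Since the projection acts coordinatewise,
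\begin{equation}\label{eq:wrong}
z_i\theta_i\le0\ \text{ and }\ z_i\partial_iJ(\theta)\ge x>0\quad\Longrightarrow\quad|\cG_\eta(\theta)_i|\ge\min\{x,1/\eta\}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:rate}}

Take $d_S=1$, $r_i=a_i\sin s_i$, and $\lambda\in(0,\pi/2]$. In the first family, $f_i=0$ and $\mu_0=N(\lambda z,I)$. In the second, $f_i\equiv\lambda z_i$ and $\mu_0$ is the point mass at $0$. In both, $Q_i$ depends only on $(s_i,a_i)$, so (B1) holds for all $(c,\rho)$. Moreover,
\[
\partial_iJ=z_ic_\gamma\sin\lambda,
\]
with $c_\gamma=e^{-1/2}/6$ in the first family and $c_\gamma=\gamma e^{-1/2}/(6(1-\gamma))$ in the second. Assume $2\sqrt\epsilon\le\min\{c_\gamma,1/\eta\}$, and choose $\lambda$ with $c_\gamma\sin\lambda=2\sqrt\epsilon$. Then $\lambda\le\pi\sqrt\epsilon/c_\gamma$.

Fix $i$ and the other coordinates of $z$, and let $\Pb_\pm$ be the laws under $z_i=\pm1$. All observations can be generated from a stream of independent $N(\lambda z_i,1)$ variables together with randomness that does not depend on $z_i$. An occupancy sample uses at most two elements of the stream. A query by agent $i$ uses at most one, and other queries use none.

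Suppose the expected sample count of agent $i$ is at most $N$. By Markov's inequality, more than $16N$ elements are used with probability at most $1/8$. By Pinsker's inequality, the two laws of the first $\lfloor16N\rfloor$ elements are within total variation distance $4\lambda\sqrt N$. This is at most $1/4$ when $N\le c_\gamma^2/(256\pi^2\epsilon)$. In that case
\[
\Pb_+(\hat\theta_i>0)\le\Pb_-(\hat\theta_i>0)+\tfrac18+\tfrac14 .
\]
For uniformly random $z$, it follows that $\Pb(z_i\hat\theta_i\le0)\ge5/16$ for every $i$. By~\eqref{eq:wrong}, the average over $z$ of $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2$ is at least $4\epsilon\cdot5/16>\epsilon$.\hfill\qedsymbol

\subsection*{Proof of Theorem~\ref{thm:threshold}}

\emph{Step 1 (construction).} Put $b:=\Delta-1$ and $\gamma:=\rho$. By~\eqref{eq:baseline} with $h=1$, (B1) will hold with base $\rho$. Since $\gamma\sqrt b>1$, we can fix $\lambda>0$ with $\lambda^2b<1<\gamma\lambda b$. Let $\bar v:=2/(1-\lambda^2b)$, and fix $A$ so large that
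\begin{equation}\label{eq:gain}
\gamma\lambda b\,e^{-4\bar v/A^2}>1 .
\end{equation}
The function $\phi(x):=A\tanh(x/A)$ is odd and bounded. It satisfies $|\phi(x)|\le|x|$ and $\phi'(x)\ge e^{-x^2/A^2}$, the latter because $\cosh y\le e^{y^2/2}$.

Let $r$ be a large integer, chosen below. Take a $\Delta$-regular graph of girth greater than $2r$; such graphs exist for every $r$~\cite{erdos1963}. The state of agent $j$ consists of a scalar $y_j$ and one message $x_{j\to k}$ for each neighbor $k$. The drift of $y_j$ is zero. The drift of $x_{j\to k}$ is $\phi(\xi_{j\to k})$, where
\[
\xi_{j\to k}:=\lambda\sum_{l\sim j,\ l\ne k}x_{l\to j}+w_j,\qquad w_j:=a_j\sin y_j .
\]
The reward is $r_j:=\sum_{k\sim j}\phi(x_{j\to k})$. Set A holds with constants depending only on $(\Delta,\rho)$.

Put $p_0:=1/(8N)$. In instance $z$, the initial state is zero with probability $1-p_0$. With probability $p_0$ it is the \emph{rare state}, in which all messages are zero and $y_j=\pi z_j/2$ for every $j$.

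\emph{Step 2 (the gradient).} Actions affect messages and rewards only through the inputs $w_j$. For $t\ge1$, $y_j^{(t)}$ is fresh symmetric noise and $|a_j^{(t)}|$ is uniform. These inputs $w_j^{(t)}$ are therefore independent and symmetric, with a law that does not depend on $\theta$. At time zero, $w_j=0$ from the zero state and $w_j=z_ja_j$ from the rare state.

Let $\Phi_t(w)$ be the expected total reward at time $t$ when the initial messages are zero and the time-zero inputs are $w$. It is smooth and nondecreasing in each coordinate. Up to a constant,
\[
J(\theta)=p_0\sum_t\gamma^t\,\E\,\Phi_t\bigl((z_ja_j)_j\bigr).
\]
For smooth $F$, integration by parts gives
\[
\partial_{\theta_i}\E F(a_i)=\int_{-1}^1\frac a4F(a)\,da=\frac16\int_{-1}^1F'(a)\,\frac34(1-a^2)\,da .
\]
Let $\tilde\E$ denote expectation from the rare state when the time-zero action of agent $i$ has density $\frac34(1-a^2)$ instead of its policy density. Every time $t$ contributes a nonnegative amount to $z_i\partial_iJ$. Keeping only $t=r$,
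\[
z_i\partial_iJ(\theta)\ge\frac{p_0}{6}\gamma^r\,\tilde\E\,\partial_i\Phi_r .
\]

Expand the last derivative by the chain rule. It is the expectation of a sum over the $\Delta b^{r-1}$ nonbacktracking walks $i=j_0,j_1,\dots,j_r$. Each walk contributes
\[
\lambda^{r-1}\,\phi'\bigl(x^{(r)}_{j_{r-1}\to j_r}\bigr)\prod_{t=0}^{r-1}\phi'\bigl(\xi^{(t)}_{j_t\to j_{t+1}}\bigr)\ge\lambda^{r-1}e^{-\Sigma/A^2},
\]
where $\Sigma$ is the sum of the squares of these $r+1$ arguments. Let $\bar\Sigma_i(z,\theta)$ be the average of $\tilde\E\Sigma$ over the walks. Jensen's inequality gives
\begin{equation}\label{eq:amplify}
z_i\partial_iJ(\theta)\ge\frac{p_0}{6}\,\Delta\,\gamma^r(\lambda b)^{r-1}\exp\bigl(-\bar\Sigma_i(z,\theta)/A^2\bigr).
\end{equation}

\emph{Step 3 (a parameter chosen without seeing $z$).} Fix $\theta$ and let $z$ be uniform. Average over $z$ as well as under $\tilde\E$. Then all inputs $w_j^{(t)}$, including those at $t=0$, are independent, symmetric, and bounded by one. Since $\phi$ is odd, all messages are centered.

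For $t<r$, the girth condition implies that the $b$ messages and the input appearing in $\xi^{(t)}_{j\to k}$ depend on disjoint sets of inputs and noises. They are therefore independent. Let $v_t$ be the largest second moment of a message at time $t$. Then $v_0=0$, and
\[
\E\bigl(\xi^{(t)}_{j\to k}\bigr)^2\le\lambda^2b\,v_t+1,\qquad v_{t+1}\le\lambda^2b\,v_t+2 .
\]
All these moments are thus at most $\bar v$, and so $\E_z\bar\Sigma_i(z,\theta)\le(r+1)\bar v$.

By Markov's inequality, $\bar\Sigma_i\le4(r+1)\bar v$ with probability at least $3/4$. By~\eqref{eq:gain}, we may fix $r$, depending only on $(\Delta,\rho,N,\eta)$, so that the right side of~\eqref{eq:amplify} is at least $1/\eta$ on this event. Also $z_i\theta_i\le0$ with probability at least $1/2$. Hence~\eqref{eq:wrong} gives, for every fixed $\theta$ and $i$,
\begin{equation}\label{eq:blind}
\Pb_z\bigl(|\cG_\eta(\theta)_i|\ge1/\eta\bigr)\ge\tfrac14 .
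\end{equation}

\emph{Step 4 (the method rarely sees $z$).} Generate each occupancy sample by drawing an initial state from $\mu_0$ and running the system for a geometric time. A sample started from the zero state has a law that does not depend on $z$, and neither do the answers to queries.

Couple the method with a reference run in which every sample starts from the zero state. Let $\theta^\circ$ be the output of the reference run, with $\theta^\circ:=0$ if it does not stop. Then $\theta^\circ$ is independent of $z$, and $\hat\theta=\theta^\circ$ unless the actual run draws a rare start. The expected number of rare starts is at most $p_0N=1/8$.

Applying~\eqref{eq:blind} to $\theta^\circ$ gives $\Pb(|\cG_\eta(\hat\theta)_i|\ge1/\eta)\ge1/8$ for every $i$, with $z$ uniform. The average over $z$ of $n^{-1}\E\norm{\cG_\eta(\hat\theta)}^2$ is therefore at least $1/(8\eta^2)$, and so some instance attains this bound.\hfill\qedsymbol

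\end{document}
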